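# Local Maxima of the Smoothed Sparse Generalized Eigenvalue Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sparse generalized eigenvectors are often computed by replacing the $\ell_0$-norm with a concave surrogate and smoothing the surrogate on $[-\epsilon,\epsilon]$. We determine how many local maxima survive these two steps. For the $\ell_p$, logarithmic and exponential surrogates and an arbitrary matrix pair, a local maximizer with some entry larger than $\epsilon$ in magnitude is determined, up to sign, by the positions of those entries. We then show that smoothing makes the number of such maximizers at most *linear* in the dimension $n$. For sparse PCA with a fixed strictly concave surrogate from this list, the worst-case number is $n\,2^{\Theta(\min\{n,\epsilon^{-2}\})}$. The proof leads to a randomized algorithm that solves the smoothed problem globally, in time single-exponential in $\epsilon^{-2}$ and polynomial in $n$ and the number of correct digits. No statistical model, rank condition or spectral gap is assumed.

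**Index Terms**—Sparse generalized eigenvalue problem, sparse PCA, local maxima, smoothing, hidden convexity.

## I. Introduction

The generalized eigenvalue problem (GEP) of a symmetric matrix $A$ and a positive definite matrix $B$ asks for the solutions of $Ax=\lambda Bx$. Its leading eigenvector maximizes $x^TAx$ subject to $x^TBx=1$, and gives the first component in principal component analysis (PCA) and canonical correlation analysis. When the component should involve few variables, one subtracts $\rho\|x\|_0$ from the objective. The leading eigenvector of every principal subpair then becomes a local maximizer, so a generic instance has $2^n-1$ of them up to sign.

Song, Babu and Palomar [1] modify this problem in two steps. They replace the $\ell_0$-norm by a concave surrogate, and then replace the surrogate by a quadratic on $[-\epsilon,\epsilon]$. Their algorithm, IRQM, attacks the result through a sequence of regular GEPs. They suggest that a large $\epsilon$ may remove undesirable local maxima, and their experiments with decreasing $\epsilon$ support this. How many local maxima are left after each step?

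Gradual smoothing goes back at least to Blake and Zisserman [2], but guarantees such as [3] assume that the smoothed landscapes are favorable. For least squares, Soubies et al. [4] designed data-dependent penalties that add no local minimizers to the $\ell_0$ problem. For standard concave penalties, uniqueness results require restricted eigenvalue conditions [5], [6]. On the sphere, Martínez [7] proved that a quadratic function has at most one local nonglobal minimizer. This applies to the $\ell_1$ penalty once the support and the signs are fixed, and Solari [8] recently gave a statement of this type for sparse PCA. It does not compare different sign patterns or cover nonlinear surrogates.

On the computational side, $\ell_p$-penalized least squares is strongly NP-hard even in a smoothed form [9], and Li and Xia [10] proved that $\ell_1$-constrained sparse PCA is NP-hard. Sparse PCA has an additive approximation scheme [11], in which the exponent of $n$ depends on the accuracy. Chin et al. [12] showed that an optimal support is localized in the graph of nonzero covariance entries, which helps when that graph is sparse.

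In this paper, we answer the question for arbitrary dense matrices. First, each support carries at most one local maximizer of the surrogate problem, up to sign, and we characterize the surrogates with this property. Second, we count the local maxima after smoothing. For $B=I$, fewer than $K=\epsilon^{-2}$ entries can exceed $\epsilon$, which suggests a count near $n^K$. The true worst case is $n\,2^{\Theta(K)}$. Third, we show that the global maximum can be found with $2^{O(K)}n^3$ regular GEPs, up to a logarithmic factor. To our knowledge, these results are new even for $B=I$.

Section II states the problem and the assumptions. Section III counts the local maxima, Section IV derives the algorithm, and Section V concludes. The longer proofs are in the appendices.

*Notation*: $\|\cdot\|$ is the Euclidean or spectral norm, and $\langle x,y\rangle=x^TBy$. We write $\mathcal E=\{x:\langle x,x\rangle=1\}$ and $x^\perp=\{d:\langle x,d\rangle=0\}$. Angles and arcs refer to $\langle\cdot,\cdot\rangle$. For an index set $T$, $I_T$ is the coordinate projection and $x_T=I_Tx$. The submatrix of $P$ with rows $T$ and columns $U$ is $P_{TU}$, and $\mathbf 1$ is the all-ones vector.

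## II. Problem Formulation

A *surrogate* is an even continuous function $g$ with $g(0)=0$ that is $C^2$ on $(0,\infty)$ and satisfies $g'>0$ and $h:=-g''\ge0$ there. The surrogates of [1] are

1. $|t|^p$, with $0<p\le1$;
2. $\log(1+|t|/p)/\log(1+1/p)$, with $p>0$;
3. $1-e^{-|t|/p}$, with $p>0$.

For $\epsilon>0$, put $w_0=g'(\epsilon)/\epsilon$ and $c_\epsilon=g(\epsilon)-w_0\epsilon^2/2$. The smoothed surrogate is
$$g^\epsilon(t)=\begin{cases}w_0t^2/2,&|t|\le\epsilon,\\ g(t)-c_\epsilon,&|t|>\epsilon.\end{cases}$$
It satisfies $g^\epsilon(t)\le w_0t^2/2$ for all $t$. We set $g^0=g$ and study, for $\epsilon\ge0$,
$$\underset{x\in\mathcal E}{\text{maximize}}\quad f(x)=\tfrac12x^TAx-\sum_{i=1}^ng^\epsilon(x_i).\tag{1}$$
Replacing $A$ by $2A/\rho$ gives the objective of [1] divided by $\rho$, so every $\rho>0$ is covered.

The *active set* of $x$ is $\{i:|x_i|>\epsilon\}$. For $\epsilon=0$ it is the support. Let $N_\epsilon(A,B)$ be the number of pairs $\pm x$ of local maximizers of (1), strict or not, with nonempty active set. The remaining local maximizers are leading eigenvectors of the single pair $(A-w_0I,B)$, by Lemma 1 below.

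**Assumption 1.** The function $h$ is convex on $(0,\infty)$.

**Assumption 2.** In addition, $h$ is $C^2$ and $(h')^2\le hh''$ on $(0,\infty)$.

Since $h$ is nonnegative and integrable at infinity, Assumption 1 makes it nonincreasing. The three surrogates satisfy both assumptions, because $h$ is a nonnegative multiple of $t^{p-2}$, $(t+p)^{-2}$ or $e^{-t/p}$. Assumption 2 is used only in Section IV.

Let $R=\lambda_{\min}(B)^{-1/2}$, so that $\|x\|\le R$ on $\mathcal E$. If $\epsilon\ge R$, then (1) is a regular GEP. For $0<\epsilon<R$, define
$$K=\frac{R^2}{\epsilon^2},\qquad \kappa=\min_{\epsilon\le t\le R}\frac{t\,g'(t)}{\epsilon\,g'(\epsilon)}\in(0,1].$$
Every active set has fewer than $K$ elements. We have $\kappa=1$ for the first two surrogates and $\kappa\ge e^{-R/p}$ for the third.

## III. Counting Local Maxima via Active Sets

### A. Optimality Conditions

Fix an index set $S$. For $\epsilon>0$, let $M=A-w_0I_{S^c}$. For $\epsilon=0$, delete the coordinates outside $S$ from the problem, and let $M=A_{SS}$ and $c_0=0$. At points with $x_i\ne0$ for all $i\in S$, define
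$$F(x)=\tfrac12x^TMx-\sum_{i\in S}\big(g(x_i)-c_\epsilon\big).$$
Let $r(x)$ have entries $g'(x_i)$ on $S$ and zeros elsewhere, and put $\lambda(x)=x^TMx-x^Tr(x)$. The Hessian of $F$ on $\mathcal E$ is the form
$$H_x[d,e]=d^T\big(M-\lambda(x)B\big)e+\sum_{i\in S}h(x_i)d_ie_i,\qquad d,e\in x^\perp.\tag{2}$$
That is, for $d\in x^\perp\cap\mathcal E$, the second derivative of $F(x\cos t+d\sin t)$ at $t=0$ is $H_x[d,d]$.

**Lemma 1.** A local maximizer $x$ of (1) with active set $S$ satisfies
$$\big(M-\lambda(x)B\big)x=r(x),\qquad H_x\preceq0.\tag{3}$$

*Proof:* Near $x$ we have $F\le f$, with equality at $x$. Thus $x$ is a local maximizer of the $C^2$ function $F$ on $\mathcal E$, and (3) lists the first- and second-order conditions. ∎

### B. One Local Maximizer per Active Set

We compare the curvatures at two stationary points along the great circle through them. The matrices cancel from the sum of these curvatures, and what remains is built from the scalar function
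$$\begin{aligned}e_c(a,b)={}&(1+c^2)\big(ag'(a)+bg'(b)\big)-2c\big(bg'(a)+ag'(b)\big)\\&+h(a)(b-ca)^2+h(b)(a-cb)^2.\end{aligned}$$

**Lemma 2.** Under Assumption 1, $e_c(a,b)>0$ whenever $ab\ne0$ and $|c|<1$.

*Proof:* Changing the sign of $a$ or of $b$ has the same effect as changing the sign of $c$, so we may take $a,b>0$. For $c\le0$, the first term is positive and the others are nonnegative. For $0<c<1$, expansion gives
$$\begin{aligned}e_c={}&c\,e_1+(1-c)\big(h(a)-h(b)\big)(b^2-a^2)\\&+(1-c)^2\big(ag'(a)+bg'(b)+a^2h(a)+b^2h(b)\big),\end{aligned}$$
where
$$e_1=\big(h(a)+h(b)\big)(b-a)^2-2(b-a)\int_a^bh.$$
The trapezoidal rule overestimates the integral of a convex function, so $e_1\ge0$. The second term is nonnegative because $h$ is nonincreasing, and the third is positive. ∎

**Theorem 3.** Let Assumption 1 hold and let $\epsilon\ge0$. Two local maximizers of (1) with the same nonempty active set are equal up to sign. In particular, $N_\epsilon(A,B)\le2^n-1$.

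*Proof:* Let $x\ne\pm y$ both satisfy (3) for the set $S$, and put $c=\langle x,y\rangle\in(-1,1)$. The stationarity equations give
$$(y-cx)^T\big(M-\lambda(x)B\big)(y-cx)=\lambda(y)-\lambda(x)+y^Tr(y)-2c\,y^Tr(x)+c^2x^Tr(x).$$
Adding the same identity with $x$ and $y$ exchanged, we obtain
$$H_x[y-cx,y-cx]+H_y[x-cy,x-cy]=\sum_{i\in S}e_c(x_i,y_i).$$
The left side is nonpositive by (3), and the right side is positive by Lemma 2. This is a contradiction. ∎

Thus these surrogates never produce more local maxima than a generic $\ell_0$ problem has. Neither the bound nor the hypothesis can be improved in general.

**Proposition 4.** Let $\epsilon=0$.

(a) If Assumption 1 holds and $g'(t)\to0$ as $t\to\infty$, then for every $n$ some pair has $N_0(A,B)=2^n-1$.

(b) If Assumption 1 fails, as it does for $\arctan|t|$, then for every $m\ge1$ some pair of size $2m+1$ has $2^m$ strict local maximizers with all entries positive.

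*Proof:* See Appendix A. ∎

### C. Effect of the Smoothing Parameter

Let $0<\epsilon<R$. Theorem 3 leaves about $n^K$ candidate active sets. We show that few of them occur, because any two complementary parts of an active set must be strongly coupled by a matrix of bounded norm. Define
$$\lambda_0=\lambda_{\max}(A-w_0I,B),\qquad L(s)=I+\frac{\lambda_0B-A}{w_0}+sB.$$
Note that $L(s)\succeq sB$. The next lemma uses the Birman–Schwinger device [13] of passing to a principal submatrix of a resolvent.

**Lemma 5.** Let $x$ be a local maximizer with active set $S$. Let $1\le m<K$ be an integer, and put $\tau=\kappa m/K$ and $\theta=\tau R^2/2$. There are a vector $z$ with $\|z\|\le R$ and an integer $1\le j\le 2/\tau+1$ such that $P=L(j\theta)^{-1}$ satisfies $\|P\|\le2/\tau$ and
$$\max\big\{\|(Px_T)_U\|,\ \|(Pz_T)_U\|\big\}\ge\tau R/6\tag{4}$$
for every partition $S=T\cup U$ with $|T|,|U|\ge m$.

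*Proof:* Write $\lambda=\lambda(x)$. Let $W$ be diagonal, with entries $g'(x_i)/x_i$ on $S$ and $w_0$ elsewhere. These are twice the IRQM weights at $x$, and $0\preceq W\preceq w_0I$.

By (3), the matrix $A-W-\lambda B$ annihilates $x$. It is bounded above by $M-\lambda B$, which is negative semidefinite on $x^\perp$. Hence $\lambda=\lambda_{\max}(A-W,B)$. Since $I\preceq R^2B$, the number $s=(\lambda-\lambda_0)/w_0$ lies in $[0,R^2]$. With $Z=I-W/w_0$ and $z=Zx$, we have $\|z\|\le R$ and
$$L(s)x=z,\qquad L(s)\succeq Z\succeq0,\qquad L(s)-I_S=(\lambda B-M)/w_0.$$
The vector $z$ is supported on $S$, and the last matrix has at most one negative eigenvalue.

Take $j=\lfloor s/\theta\rfloor+1$. Then $L(s)\preceq P^{-1}\preceq L(s)+\theta B$ and $P^{-1}\succeq\theta B\succeq(\tau/2)I$. The matrix $P^{-1}-I_S$ has at most one negative eigenvalue, and by congruence so does $I-P^{1/2}I_SP^{1/2}$. Therefore $P_{SS}$ has at most one eigenvalue above $1$. In particular, $P-I$ is not positive definite on the span of $x_T$ and $x_U$, so
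$$\min\big\{x_T^T(P-I)x_T,\ x_U^T(P-I)x_U\big\}\le|x_U^TPx_T|.\tag{5}$$

We now bound both diagonal terms from below. For any vector $\zeta$,
$$\zeta^TP\zeta=\max_v\big(2\zeta^Tv-v^TP^{-1}v\big).$$
Taking $\zeta=z_U=Zx_U$ and using $P^{-1}\succeq Z$ gives $z_U^TPz_U\le x_U^Tz_U$. Taking $\zeta=x_T+z_U$ and $v=x$ gives
$$(x_T+z_U)^TP(x_T+z_U)\ge2\|x_T\|^2+2x_U^Tz_U-x^Tz-\theta.$$
Subtracting these two inequalities, we find
$$x_T^T(P-I)x_T+2z_U^TPx_T\ge\sum_{i\in T}\frac{x_ig'(x_i)}{w_0}-\theta\ge\kappa\epsilon^2m-\theta=\theta.$$
The same holds with $T$ and $U$ exchanged. Together with (5), this yields
$$\theta\le|x_U^TPx_T|+2\max\big\{|z_U^TPx_T|,\ |x_U^TPz_T|\big\}.$$
The right side is at most $3R$ times the left side of (4). ∎

By Lemma 5, a known part $T$ of the active set points toward the rest. One of the vectors $Px_T$ and $Pz_T$ has a fraction of its energy on $U$ that is bounded below independently of $n$. Algorithm 1 uses this to grow the active set, with Gaussian guesses in place of the unknown $x$ and $z$.

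> **Algorithm 1.** Sampling an active set of problem (1).
>
> 1. Draw an integer $1\le k<K$ and an index $i$ uniformly. Set $T=\{i\}$.
> 2. While $|T|<k$, perform the following stage.
>    - Set $m=\lceil\min\{|T|,k-|T|\}/2\rceil$ and $\tau=\kappa m/K$.
>    - Draw an integer $1\le j\le2/\tau+1$ uniformly. Set $P=L(j\tau R^2/2)^{-1}$.
>    - Draw independent vectors $\xi^1,\xi^2\sim\mathcal N(0,(R^2/m)I)$.
>    - Repeat $m$ times: draw $a\in\{1,2\}$ uniformly, and draw $i$ with probability proportional to $(P\xi^a_T)_i^2$. Abort if $i\in T$, and otherwise add $i$ to $T$.
> 3. Return $T$.

**Proposition 6.** There is an absolute constant $C$ such that, if $S\ne\emptyset$ is the active set of a local maximizer, then Algorithm 1 returns $S$ with probability at least $n^{-1}(\kappa/2)^{CK}$.

*Proof:* See Appendix B. ∎

**Proposition 7.** Let $h$ be strictly decreasing, let $B=R^{-2}I$, and let $m$ be an integer with $2\le m\le n$ and $m<K$. Then some $A\succeq0$ has
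$$N_\epsilon(A,B)\ge\Big\lfloor\frac nm\Big\rfloor\binom m{\lfloor m/2\rfloor}.$$

*Proof:* See Appendix C. ∎

**Theorem 8.** Under Assumption 1, every pair $(A,B)$ and every $0<\epsilon<R$ satisfy
$$N_\epsilon(A,B)\le n\,(2/\kappa)^{CK}.$$
For any fixed one of the three surrogates other than $|t|$,
$$\max_AN_\epsilon(A,I)=n\,2^{\Theta(\min\{n,\epsilon^{-2}\})}\tag{6}$$
once $\min\{n,\epsilon^{-2}\}$ exceeds an absolute constant.

*Proof:* By Theorem 3, distinct pairs of local maximizers have distinct active sets. The probabilities in Proposition 6 sum to at most one, which gives the first bound. This bound and Theorem 3 give the upper bound in (6). For the lower bound, Proposition 7 with $m=\min\{n,\lceil K\rceil-1\}$ gives at least $n2^{m-1}/(m(m+1))$ pairs. ∎

For sparse PCA with these surrogates, the worst-case count is therefore polynomial in $n$ exactly when $\epsilon=\Omega(1/\sqrt{\log n})$. The decreasing scheme of [1] starts at a quarter of the largest magnitude in a random feasible vector. For $B=I$ this is of order $\sqrt{(\log n)/n}$, where the worst-case count is $2^{\Theta(n/\log n)}$.

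## IV. Global Solution via Regular GEPs

It remains to compute a local maximizer from its active set $S\ne\emptyset$ and its signs on $S$. After changing the signs of coordinates, we may take these signs to be positive. The function $F$ need not be concave on this orthant. We show that the part of the orthant where it is concave is a convex set near an ordinary eigenvector.

**Lemma 9.** Let $x$ satisfy (3), and let $u\in\mathcal E$ be a leading eigenvector of $(M,B)$ with $\langle u,x\rangle\ge0$. The angle $\phi$ between $x$ and $u$ is less than $\pi/4$. More precisely, either $x=u$ or
$$\cos2\phi\ge\frac{x^Tr(x)}{2R^2\|M\|}.$$

*Proof:* Suppose $x\ne u$. Write $x=u\cos\phi+v\sin\phi$ with $v\in u^\perp\cap\mathcal E$, and let $d=v\cos\phi-u\sin\phi$. From $H_x[d,d]\le0$ we get
$$0<x^Tr(x)\le x^TMx-d^TMd=(u^TMu-v^TMv)\cos2\phi.$$
Finally, $0\le u^TMu-v^TMv\le2R^2\|M\|$. ∎

For $\epsilon=0$, the lemma places every local maximizer of the surrogate problem within $45^\circ$ of the $\ell_0$ local maximizer obtained by refitting on its support. Now define
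$$\mathcal C=\{x\in\mathcal E:\langle u,x\rangle>1/\sqrt2,\ x_i>0\text{ for }i\in S\},\qquad\Omega=\{x\in\mathcal C:H_x\preceq0\}.$$

**Proposition 10.** Under Assumption 2, $\Omega$ contains the shorter arc between any two of its points. This holds for every symmetric $M$ and every $u\in\mathcal E$.

*Proof:* See Appendix D. ∎

Ahmadi and Zhang [14] find local minima of cubic polynomials by optimizing over the region where the Hessian is semidefinite. That region is convex because their Hessian is affine. We follow the same strategy, but obtain convexity from a maximum principle in the manner of Hamilton [15].

We work in real arithmetic, with random sampling, evaluation of $g$ and its derivatives, and solution of regular GEPs as primitives. The number $\kappa$ is taken as known. Given $0<\epsilon<R$ and an accuracy $\eta\in(0,1)$, let $\Lambda\ge2$ be an upper bound on
$$n,\ \ 1/\eta,\ \ 1/\epsilon,\ \ \|A\|,\ \ \|B\|,\ \ R,\ \ 1/g'(R),\ \ g'(\epsilon/2),\ \ h(\epsilon/2),\ \ |h'(\epsilon/2)|.$$

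**Proposition 11.** Let Assumption 2 hold. Given the active set $S\ne\emptyset$ of a local maximizer $y$ and the signs of $y$ on $S$, one can find $x\in\mathcal E$ with $f(x)\ge f(y)-\eta$ in $O(n^2\log\Lambda)$ steps. Each step uses at most one regular GEP and $O(n^3)$ further operations.

*Proof:* See Appendix E. ∎

**Theorem 12.** Let Assumption 2 hold. With probability at least $0.99$, a randomized algorithm finds a feasible point whose value is within $\eta$ of the global maximum of (1). It uses
$$(2/\kappa)^{O(K)}\,n^3\log\Lambda$$
steps of the kind in Proposition 11.

*Proof:* Run Algorithm 1, draw uniform signs on its output, and run the method of Proposition 11 for its allotted number of steps. Repeat this $\lceil5n2^K(2/\kappa)^{CK}\rceil$ times. Return the best of the points found and a leading eigenvector $u_0\in\mathcal E$ of $(A-w_0I,B)$.

Fix a global maximizer. If its active set is empty, its value is at most $\lambda_0/2\le f(u_0)$. Otherwise, by Proposition 6, some repetition draws its active set and signs with probability at least $1-e^{-5}$. ∎

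## V. Conclusions

We have counted the local maxima of the formulations introduced in [1]. A surrogate allows at most one pair of local maximizers per support, for all matrices, exactly when its second derivative is concave. Smoothing reduces the worst-case total to $n\,2^{\Theta(K)}$ and makes global optimization fixed-parameter tractable in $K$.

For the $\ell_1$ penalty, the upper bounds and the algorithm apply, but we have not proved matching lower bounds. The algorithm is a complexity result with large constants, and we have not implemented it.

## Appendix A: Proof of Proposition 4

(a) Choose $c>0$ with $c\sqrt n<g'(0+)$, and let $B=R^{-2}I$ and $A=(c/R)\mathbf 1\mathbf 1^T$. For a set $S$ of size $k\ge1$, take $x=a\mathbf 1_S$ with $a=R/\sqrt k$. Then $Ax=c\sqrt k\,\mathbf 1$, and $x$ is stationary on its support with $\lambda(x)B=\mu I$, where $\mu=(c\sqrt k-g'(a))/a$.

Tangent vectors supported on $S$ sum to zero, so $H_x[d,d]=(h(a)-\mu)\|d\|^2$. Since $g'(a)+ah(a)\le3g'(a/2)\to0$, we have $\mu>h(a)$ for all $k\le n$ when $R$ is large. Hence $x$ is a strict local maximizer among the feasible vectors supported on $S$.

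Now add a small component $e$ outside $S$ to such a vector near $x$, and renormalize. The quadratic term gains at most $(c\sqrt k+o(1))\|e\|_1$. The penalty grows by at least $c'\|e\|_1$ for some $c'>c\sqrt n$. Thus $x$ is a local maximizer of (1), for every nonempty $S$.

(b) Since $h$ is continuous and not convex, it lies strictly above its chord on some interval $(a,b)$ with $a>0$. Therefore
$$\chi:=\frac1{b-a}\int_a^bh>\frac{h(a)+h(b)}2,\qquad g'(a)+\chi a=g'(b)+\chi b=:\varphi.$$
Take one coordinate indexed by $0$ and $m$ pairs of further coordinates. Give $A$ the diagonal block $-\chi I-\ell\mathbf 1\mathbf 1^T$ on each pair, and zeros between different pairs. Set $A_{0i}=A_{i0}=\varphi+\ell(a+b)$ for $i\ne0$, and $A_{00}=g'(1)-m(a+b)A_{01}$. Let
$$B=\operatorname{Diag}\big(1-\beta m(a^2+b^2),\beta,\dots,\beta\big).$$

Consider the $2^m$ vectors with $x_0=1$ and each pair equal to $(a,b)$ or $(b,a)$. They are feasible and satisfy $Ax=r(x)$, so they are stationary with $\lambda(x)=0$. On the hyperplane $d_0=0$, the matrix of the form (2) is, up to ordering, a direct sum of the blocks
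$$\operatorname{Diag}\big(h(a)-\chi,\ h(b)-\chi\big)-\ell\mathbf 1\mathbf 1^T.$$
These are negative definite for large $\ell$, because $h(a)+h(b)<2\chi$. As $\beta\downarrow0$, the space $x^\perp$ tends to this hyperplane. Hence $H_x\prec0$ at all $2^m$ points for small $\beta>0$. ∎

## Appendix B: Proof of Proposition 6

We reveal the random choices one at a time, and require each to be *good* in a sense specified below. Suppose that the conditional probabilities of being good are positive, and that their product is at least $q$ along every good history. Then all choices are good with probability at least $q$. Indeed, the indicator of that event divided by this product has expectation one.

The first choices are good if $k=|S|$ and $i\in S$. This has probability at least $1/(nK)$.

*One stage.* Consider a stage that starts from $T_0\subsetneq S$, and put $U_0=S\setminus T_0$. We have $2m-1\le\min\{|T_0|,|U_0|\}\le2m$. Hence, as long as $T\subset S$, both $T$ and $U=S\setminus T$ have at least $m$ elements whenever an index is drawn. Call $j$ good if it is the integer of Lemma 5. This has probability at least $\tau/3$. Put $v^1=x$ and $v^2=z$.

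Let $V\subseteq\mathbf R^{T_0}$ be the row space of $P_{U_0T_0}$, so that $\dim V\le2m$. For any vector $\zeta$, the vector $(P\zeta_T)_U$ depends only on the Euclidean projection of $\zeta$ onto
$$V_T=V\oplus\mathbf R^{T\setminus T_0},\qquad\dim V_T\le3m.$$

For $a=1,2$, first reveal the component of $\xi^a_{T_0}$ orthogonal to $V$. Its expected squared norm is at most $KR^2/m\le R^2/\tau$. Call it good if its norm is at most $2R/\sqrt\tau$. By Markov's inequality, both components are good with probability at least $1/2$.

Next reveal the coordinates of $\xi^a$ in an orthonormal basis of $V$. Reveal each further coordinate $\xi^a_i$ when $i$ enters $T$. Put $\omega=\tau^2/50$, and call the coordinate along a unit vector $e$ good if
$$|e^T(\xi^a-v^a)|\le\omega R/\sqrt m.$$
Integrating the Gaussian density over this interval shows that the conditional probability of this event is at least
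$$\frac\omega2\exp\Big(-\frac{m\,(e^Tv^a)^2}{2R^2}\Big).$$
The vectors $e$ are orthonormal and $\|v^a\|\le R$. The product of these bounds over the whole stage is therefore at least $(\omega/2)^{6m}e^{-m}$.

If all choices so far are good, then for $a=1,2$,
$$\|(P(\xi^a-v^a)_T)_U\|\le\frac2\tau\sqrt3\,\omega R\le\frac{\tau R}{12},\qquad\|P\xi^a_T\|\le\frac2\tau\cdot\frac{4R}{\sqrt\tau}.$$
By (4), some $a$ has $\|(P\xi^a_T)_U\|\ge\tau R/12$. Call the next index good if it lies in $U$. This has conditional probability at least $\tau^5/(2\cdot96^2)$.

Multiplying all these bounds, the stage contributes at least $(\tau/2)^{C_1m}$ for an absolute constant $C_1$. That is a factor $(\tau/2)^{C_1}$ for each index added.

*All stages.* Let $\tau_l$ be the value of $\tau$ in use when an index is drawn with $|T|=l$. If $|T_0|\le|U_0|$ in that stage, then $l\le3m$. Otherwise $k-l\le2m$. In both cases
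$$\tau_l\ge\frac{\kappa\min\{l,k-l\}}{3K}\ge\frac{\kappa\,l(k-l)}{3K^2}.$$
Since $K^{k-1}/(k-1)!\le e^K$, it follows that
$$\prod_{l=1}^{k-1}\frac{\tau_l}2\ge\Big(\frac\kappa6\Big)^{k-1}\Big(\frac{(k-1)!}{K^{k-1}}\Big)^2\ge\Big(\frac\kappa{6e^2}\Big)^K.$$
The algorithm thus returns $S$ with probability at least $(nK)^{-1}\big(\kappa/(6e^2)\big)^{C_1K}$. This is at least $n^{-1}(\kappa/2)^{CK}$ for a suitable absolute $C$. ∎

## Appendix C: Proof of Proposition 7

First let $n=m$, and put $k=\lfloor m/2\rfloor$ and $l=m-k$. For $a>\epsilon$, define
$$\mu=\frac12\Big(h(a)+\frac1{a-\epsilon}\int_\epsilon^ah\Big),\qquad\varphi=\mu a+g'(a),\qquad b=\frac\varphi{\mu+w_0}.$$
Since $h$ is strictly decreasing, $h(a)<\mu<(g'(\epsilon)-g'(a))/(a-\epsilon)$. The second inequality gives $0<b<\epsilon$.

The quantity $ka^2+lb^2$ is continuous in $a$ and unbounded. It is below $R^2$ for $a$ near $\epsilon$, because $m<K$. Choose $a$ so that it equals $R^2$. Let $A=\alpha\mathbf 1\mathbf 1^T$ with $\alpha=\varphi/(ka+lb)$, and note that
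$$\alpha m<\varphi/b=\mu+w_0.\tag{7}$$

For any $S$ of size $k$, the feasible vector $x=a\mathbf 1_S+b\mathbf 1_{S^c}$ has $Ax=\varphi\mathbf 1$. It is therefore stationary, with $\lambda(x)B=\mu I$. Near $x$ we have $f=F$, and
$$H_x[d,d]=\alpha(\mathbf 1^Td)^2-(\mu-h(a))\|d_S\|^2-(\mu+w_0)\|d_{S^c}\|^2.$$
For $d\in x^\perp$ we have $\mathbf 1^Td=(1-b/a)\mathbf 1^Td_{S^c}$, so $(\mathbf 1^Td)^2\le m\|d_{S^c}\|^2$. By (7), $H_x\prec0$. This gives $\binom mk$ pairs of strict local maximizers.

For general $n$, take $\lfloor n/m\rfloor$ diagonal copies of this matrix and pad with zeros. Place $x$ in any one block. Each other block contributes $\alpha\mathbf 1\mathbf 1^T-(\mu+w_0)I$ to the Hessian, and the padding contributes $-(\mu+w_0)I$. Both are negative definite by (7), so $x$ remains a strict local maximizer. ∎

## Appendix D: Proof of Proposition 10

*A differential inequality.* Let $x(t)$ be a unit-speed arc in $\mathcal C$ and let $v=x'$, so that $v'=-x$. A parallel unit tangent field has the form $d(t)=\alpha v(t)+d_0$, where $|\alpha|\le1$ and $d_0$ is orthogonal to the plane of the arc. Thus $d'=-\alpha x$ and $\langle v,d\rangle=\alpha$. We claim that $\psi(t)=H_{x(t)}[d(t),d(t)]$ satisfies
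$$\psi''+2H_x[v,v]+2\alpha H_x[v,d]>0.\tag{8}$$

The matrix $M$ contributes $d^TMd-x^TMx$ to $\psi$. The second derivative of this term is
$$-2(v^TMv-x^TMx)-2\alpha(v^TMd-\alpha\,x^TMx),$$
so $M$ cancels from (8). An index $i\in S$ contributes $h(x_i)d_i^2+x_ig'(x_i)$ to $\psi$. Differentiating twice, its contribution to the left side of (8) is
$$h''v_i^2d_i^2-h'x_i\big(d_i^2+v_i^2+4\alpha v_id_i\big)+(1+2\alpha^2)\big(hx_i^2+x_ig'\big),$$
with all functions evaluated at $x_i$. We have $h'\le0$ and $d_i^2+v_i^2+4\alpha v_id_i\ge-2|v_id_i|$. The contribution is therefore at least
$$\big(h''|v_id_i|^2-2|h'|\,|v_id_i|\,x_i+hx_i^2\big)+x_ig'.$$
The bracket is nonnegative by Assumption 2, and $x_ig'>0$. This proves (8).

*The maximum principle.* The shorter arc between two points of $\Omega$ lies in $\mathcal C$ and has length $t_1<\pi/2$. Hence $\cos(2t-t_1)>0$ on $[0,t_1]$. Maximize $\psi(t)/\cos(2t-t_1)$ over $t$ and over all parallel unit fields.

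Suppose the maximum is positive. It is then attained at an interior time $t_0$, and comparison with the cosine gives $\psi''(t_0)\le-4\mu$, where $\mu=\psi(t_0)>0$. Also, $\mu$ is the largest eigenvalue of $H_{x(t_0)}$, with eigenvector $d(t_0)$. Thus $H_x[v,v]\le\mu$ and $H_x[v,d]=\alpha\mu$ at $t_0$, and (8) gives $\psi''(t_0)>-4\mu$. This contradiction shows that the arc lies in $\Omega$. ∎

## Appendix E: Proof of Proposition 11

Assume $n\ge2$. Compute a leading eigenvector $u$ of $(M,B)$, and run the method below for both $u$ and $-u$. We analyze the run with $\langle u,y\rangle>0$, in which $y\in\mathcal C$ by Lemma 9.

For $\sigma\ge0$, replace $M$ by $M+\sigma Buu^TB$ and mark the resulting objects with a superscript $\sigma$. Then $F^\sigma=F+\frac\sigma2\langle u,x\rangle^2$ and $H^\sigma_x=H_x-\sigma Q_x$, where
$$Q_x[d,d]=\langle u,x\rangle^2\langle d,d\rangle-\langle u,d\rangle^2\ge\big(2\langle u,x\rangle^2-1\big)\langle d,d\rangle.$$
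The form $Q_x$ is positive definite for $x\in\mathcal C$, so the sets $\Omega^\sigma$ increase with $\sigma$.

Put $\epsilon'=\epsilon-\min\{\epsilon/2,\eta/(4\Lambda^2)\}$ and
$$\mathcal K=\{x\in\Omega^\eta:x_i\ge\epsilon'\text{ for }i\in S\}.$$
For $t\ge\epsilon'$ we have $g^\epsilon(t)\le g(t)-c_\epsilon+\Lambda(\epsilon-\epsilon')$. Hence $f\ge F-\eta/4\ge F^\eta-3\eta/4$ on $\mathcal K$. Also $y\in\mathcal K$ and $F^\eta(y)\ge f(y)$. It suffices to find $x\in\mathcal K$ with $F^\eta(x)\ge F^\eta(y)-\eta/4$.

The map $x\mapsto x/\langle u,x\rangle$ sends arcs to segments, and sends $\mathcal C$ into a unit ball of dimension $n-1$. We run the central-cut ellipsoid method [16] in this chart, using bisection when $n=2$. At a query point $x$ there are three cases.

1. *One of the constraints $\langle u,x\rangle>1/\sqrt2$ and $x_i\ge\epsilon'$ fails.* These are explicit convex constraints in the chart, and the violated one supplies a cut that retains $\mathcal K$.

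2. *These constraints hold, but $x\notin\Omega^\eta$.* Let $\sigma>\eta$ be the largest generalized eigenvalue of $(H_x,Q_x)$, with unit eigenvector $d$. Then $x\in\Omega^\sigma$, and $d$ is a null vector of $H_x^\sigma$. Form $\psi$ from $H^\sigma$ and $d$ along an arc leaving $x$ in a direction $v$. Since $d'(0)=-\langle v,d\rangle x$, the derivative $\psi'(0)$ is an explicit linear function of $v$. If the arc ends in $\mathcal K\subseteq\Omega^\sigma$, then Proposition 10 gives $\psi\le0=\psi(0)$ along it, while (8) gives $\psi''(0)>0$. Hence $\psi'(0)<0$. This linear function defines a cut that retains $\mathcal K$.

3. *The point $x$ lies in $\mathcal K$.* By Proposition 10, $F^\eta$ is concave along the arcs from $x$ to other points of $\mathcal K$. If its gradient on $\mathcal E$ vanishes, then $x$ is optimal. Otherwise the gradient defines a cut that retains every point of $\mathcal K$ with a larger value.

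We have $y^Tr(y)\ge\epsilon g'(R)$, so Lemma 9 gives $2\langle u,y\rangle^2-1\ge\Lambda^{-O(1)}$. Since $H_y\preceq0$, all eigenvalues of $H^\eta_y$ are at most $-\Lambda^{-O(1)}$. The functions $g'$, $h$ and $|h'|$ are nonincreasing, so $F^\eta$ and $H^\eta$ have Lipschitz constants $\Lambda^{O(1)}$ where $x_i\ge\epsilon/2$ for $i\in S$. It follows that $\mathcal K$ contains a ball of radius $\Lambda^{-O(1)}$ about $y$ on which $F^\eta\ge F^\eta(y)-\eta/4$.

Each step multiplies the volume of the ellipsoid by at most $e^{-1/(2n)}$. After $O(n^2\log\Lambda)$ steps, some point of this ball has been cut off. This can happen only in case 3, at a query point $x\in\mathcal K$ with $F^\eta(x)\ge F^\eta(y)-\eta/4$. The method returns the query point with the largest value of $f$. ∎

## References

[1] J. Song, P. Babu, and D. P. Palomar, "Sparse generalized eigenvalue problem via smooth optimization," arXiv:1408.6686, 2014.

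[2] A. Blake and A. Zisserman, *Visual Reconstruction*. MIT Press, 1987.

[3] E. Hazan, K. Y. Levy, and S. Shalev-Shwartz, "On graduated optimization for stochastic non-convex problems," in *Proc. ICML*, 2016.

[4] E. Soubies, L. Blanc-Féraud, and G. Aubert, "A unified view of exact continuous penalties for $\ell_2$-$\ell_0$ minimization," *SIAM J. Optim.*, vol. 27, 2017.

[5] C.-H. Zhang and T. Zhang, "A general theory of concave regularization for high-dimensional sparse estimation problems," *Statist. Sci.*, vol. 27, 2012.

[6] P.-L. Loh and M. J. Wainwright, "Support recovery without incoherence: A case for nonconvex regularization," *Ann. Statist.*, vol. 45, 2017.

[7] J. M. Martínez, "Local minimizers of quadratic functions on Euclidean balls and spheres," *SIAM J. Optim.*, vol. 4, 1994.

[8] O. Shams Solari, "Polar ascent for sparse PCA on the Stiefel manifold: Exact models, finite identification and local rates," arXiv:2610.25721, 2026.

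[9] X. Chen, D. Ge, Z. Wang, and Y. Ye, "Complexity of unconstrained $L_2$-$L_p$ minimization," *Math. Program.*, vol. 143, 2014.

[10] L. Li and Y. Xia, "The continuous relaxation of sparse PCA is NP-hard," arXiv:2607.09429, 2026.

[11] M. Asteris, D. Papailiopoulos, A. Kyrillidis, and A. G. Dimakis, "Sparse PCA via bipartite matchings," in *Proc. NIPS*, 2015.

[12] Z. E. Chin, M. Motta, J. Robledo Moreno, A. Mezzacapo, I. L. Chuang, and W. Kirby, "Polynomial-time exact diagonalization via sparse guided eigenwalks," arXiv:2606.23967, 2026.

[13] M. Reed and B. Simon, *Methods of Modern Mathematical Physics IV: Analysis of Operators*. Academic Press, 1978.

[14] A. A. Ahmadi and J. Zhang, "Complexity aspects of local minima and related notions," *Adv. Math.*, vol. 397, 2022.

[15] R. S. Hamilton, "Three-manifolds with positive Ricci curvature," *J. Differential Geom.*, vol. 17, 1982.

[16] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
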